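# Optimal Conservatism of Mixture Ambiguity Sets in Risk-Averse Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many components a mixture ambiguity set needs before the constraint tightening it induces in stochastic Model Predictive Control (MPC) is nearly exact. Each component carries a weight, a mean and a covariance bound, and all components share a polytopic support. For disturbance densities bounded above and below, and for almost all risk levels, we prove that the least excess of worst-case over true Conditional Value-at-Risk (CVaR) attainable with $m$ components is of exact order $m^{-2/d}$. The integer $d$ is the least codimension of affine subspaces that cover the interior of the support without crossing a Value-at-Risk hyperplane inside it. If the support is ignored, $d$ is replaced by the rank of the constraint matrix. If it is used, $d$ can be logarithmic in that rank, and it equals one at small risk levels when the constraints expose distinct vertices. Ambiguity sets chosen without reference to the constraints have the exact order $m^{-2/n}\ln m$ in dimension $n$, on average over constraint directions. A bounded-memory online scheme attains the optimal order up to statistical error. An example with order $m^{-4/3}$ shows that exceptional risk levels do occur.

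## 1. Introduction

Stochastic Model Predictive Control (MPC) enforces probabilistic state constraints by keeping a nominal prediction at a distance from the boundary of the admissible region (Lorenzen et al., 2017; Mesbah, 2016). This distance, the back-off, depends on the disturbance distribution. When the distribution is only partly known, distributionally robust controllers use the worst back-off over an ambiguity set (Sun et al., 2026; Van Parys et al., 2016). Any excess over the true back-off removes states that the controller could safely have used.

To reduce this excess, Ning and You (2020) replaced a single mean-covariance set with a weighted sum of such sets on a common support polytope. They learned the components with a Dirichlet Process Mixture Model (DPMM), computed the worst-case Conditional Value-at-Risk (CVaR) by semidefinite programming, and observed lower conservatism in simulation. Each component adds two linear matrix inequalities per state constraint. It is therefore natural to ask how much conservatism $m$ components can remove, and what those components should look like.

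Related work falls into two groups. The first builds moment information for several modes or clusters into an ambiguity set (Chen et al., 2020; Hanasusanto et al., 2015; Perakis et al., 2023). It continues a line of second-order bounds in stochastic programming (Dokov & Morton, 2005; Edirisinghe, 1996). As Wang et al. (2025) point out, the effect of the number of clusters on such models is largely unexplored. The second group, which is the closest to our question, bounds the effect of replacing data by cluster representatives, either offline (Aigner et al., 2025; Wang et al., 2025) or online (Wang & Stellato, 2026). These are upper bounds in terms of the quality of a given clustering. For a density on $\mathbb R^n$, the best mean squared clustering error has order $m^{-2/n}$ (Graf & Luschgy, 2000). The same exponent governs the approximation of smooth functions by envelopes of $m$ quadratics with a fixed Hessian (Gaubert et al., 2011). To our knowledge, the optimal rate for mixture moment sets has not been determined, and the support has not been shown to affect its exponent.

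Three difficulties arise. First, components may overlap and be arbitrarily elongated, so quantization lower bounds do not apply. Second, the worst-case distribution can send a little mass across the whole support, so the problem is not local. Third, the threshold in the variational formula for CVaR moves with the ambiguity set, and this movement can change the rate.

Our approach rests on one observation. A thin component confines the worst-case distribution, up to a small mass, to the vicinity of an affine subspace. If that subspace leaves the support before it crosses any Value-at-Risk (VaR) hyperplane, then the length of the component costs nothing. We prove that, at almost all risk levels, no other mechanism improves the exponent.

The contributions are:

- Matching bounds of order $m^{-2/d}$ at almost all risk levels, where $d$ is an explicit geometric invariant of the support and the VaR hyperplanes;
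- The exact order $m^{-2/\operatorname{rank}H}$ without support information, and conditions under which $d$ is far below the rank of the constraint matrix $H$;
- The exact order $m^{-2/n}\ln m$ for ambiguity sets chosen without knowledge of the constraint direction;
- An online tightening scheme with bounded memory and a guarantee that holds at all times.

Section 2 states the problem. Section 3 introduces the invariant and the construction, and Section 4 establishes their optimality. Section 5 analyzes two examples, and Section 6 concludes. Proofs are given in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbb B(y,\rho)$ is a closed ball, and $z^+=\max(z,0)$. A flat is an affine subspace. Positive constants $c,C$ may change from line to line. They may depend on the support, constraints, risk levels and true distribution, but not on $m$, the ambiguity set or the sample size. The symbol $\asymp$ denotes two-sided bounds with such constants.

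## 2. Problem setup and preliminaries

Consider the system $x_{k+1}=Ax_k+Bu_k+w_k$ with state constraints $Hx\le h$. The rows $a_1^T,\dots,a_p^T$ of $H$ have unit length. Rescaling them affects only constants.

**Assumption 1.** The support $\mathbb W\subset\mathbb R^n$ is a polytope with nonempty interior and diameter $D$.

**Assumption 2.** The disturbances are independent with common distribution $\mathbb P$. Its density satisfies $0<\varphi_0\le\varphi\le\varphi_1$ on $\mathbb W$.

For risk levels $\varepsilon\in(0,1)^p$ and a distribution $\mathbb Q$, write (Rockafellar & Uryasev, 2000)

$$F^i_{\mathbb Q}(t)=t+\frac1{\varepsilon_i}\mathbb E_{\mathbb Q}(a_i^Tw-t)^+,\qquad \mathrm{CVaR}_i(\mathbb Q)=\min_tF^i_{\mathbb Q}(t).\tag{1}$$

The unique minimizer of $F_{\mathbb P}^i$ is the VaR $\beta_i$, defined by $\mathbb P(a_i^Tw>\beta_i)=\varepsilon_i$. The exact back-off is $\eta_i^*=F^i_{\mathbb P}(\beta_i)$. A nominal successor state $z$ satisfies the true one-step CVaR constraints exactly when $Hz\le h-\eta^*$.

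**Definition 1** (*Mixture ambiguity set*; Ning & You, 2020). Let $\mathcal D(\mu,\Sigma)$ be the set of distributions on $\mathbb W$ with mean $\mu$ and covariance $\preceq\Sigma$. An ambiguity set with $m$ components is

$$\mathcal D=\Big\{\sum_{j=1}^m\gamma_j\mathbb Q_j:\ \mathbb Q_j\in\mathcal D(\mu_j,\Sigma_j)\Big\},\tag{2}$$

where the weights $\gamma_j>0$ sum to one. We call $\mathcal D$ *valid* if $\mathbb P\in\mathcal D$.

Validity is the premise under which a distributionally robust constraint certifies the true one. The back-off computed in Theorem 1 of Ning and You (2020) is

$$\eta_i(\mathcal D)=\sup_{\mathbb Q\in\mathcal D}\mathrm{CVaR}_i(\mathbb Q)=\min_t\sup_{\mathbb Q\in\mathcal D}F^i_{\mathbb Q}(t).\tag{3}$$

The second equality follows from the minimax theorem (Sion, 1958). Indeed, $F^i_{\mathbb Q}(t)$ is continuous, affine in $\mathbb Q$ and convex in $t$, and $t$ may be restricted to the compact interval $a_i^T\mathbb W$.

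**Definition 2** (*Optimal conservatism*).

$$\Delta_m=\inf\Big\{\max_i\big(\eta_i(\mathcal D)-\eta_i^*\big):\ \mathcal D\text{ is valid and has at most }m\text{ components}\Big\}.\tag{4}$$

Given a finite Borel partition $\mathcal S$ of $\mathbb W$ and a distribution $\mathbb Q$ on $\mathbb W$, let $\mathcal D[\mathcal S,\mathbb Q]$ be the set (2) formed from the masses, conditional means and conditional covariances of the cells of positive mass. It contains $\mathbb Q$. The infimum in (4) is not restricted to sets of this form.

**Remark 1.** The shared support in (2) is essential to the question. If each component could be assigned its own support, the finitely many regions cut out by the hyperplanes $a_i^Tw=\beta_i$ would give zero excess.

## 3. Constraint-aware mixture ambiguity sets

In this section, we define the invariant that governs (4), use it to partition the support, and describe the resulting online scheme.

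### 3.1. The shadow dimension

Put $g_i(w)=a_i^Tw-\beta_i$. A flat $E$ *crosses* the $i$-th VaR hyperplane if $g_i$ takes both positive and negative values on $E\cap\mathbb W$. It is *clear* if it crosses none of them. A single point is always clear.

**Definition 3** (*Shadow dimension*). For $y\in\operatorname{int}\mathbb W$, let $d(y,\beta)$ be the least codimension of a clear flat through $y$. Define

$$d=d(\beta)=\max_{y\in\operatorname{int}\mathbb W}d(y,\beta),\qquad \bar d=\lim_{\tau\downarrow0}\ \max_{\|\beta'-\beta\|_\infty\le\tau}d(\beta').\tag{5}$$

The name refers to the shadow problem of generalized convexity, which asks when every line through a point meets a given family of convex sets (Zelinskii et al., 2015). The distribution enters (5) only through $\beta$.

**Proposition 1.**

(i) There is a relatively closed null set in $(0,1)^p$ such that $d=\bar d$ for every $\varepsilon$ outside it.

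(ii) We have $1\le d\le\bar d\le\operatorname{rank}H$. If the VaR hyperplanes indexed by $I$ share an interior point of $\mathbb W$, then $d\ge\operatorname{rank}\{a_i:i\in I\}$.

(iii) Suppose the faces $\arg\max_{w\in\mathbb W}a_i^Tw$ are pairwise disjoint and have dimension at most $q$. Then $\bar d\le q+1$ whenever $\max_i\varepsilon_i$ is sufficiently small.

Proposition 1 is proved in Appendix B.

### 3.2. A partition along clear flats

We cover $\mathbb W$ by finitely many tubes around clear flats and subdivide each tube only in its $\bar d$ transverse directions. The subdivision is finer near the VaR hyperplanes, as in the graded meshes of spline approximation (Rice, 1969). The construction tolerates an error in $\beta$.

**Theorem 1** (*Constraint-aware partition*). There are a neighborhood $U$ of $\beta$ and a constant $C$ with the following property. For each $b\in U$ and $m\ge1$, there is a partition $\mathcal S(b,m)$ of $\mathbb W$ into at most $m$ cells such that, for every distribution $\mathbb Q$ on $\mathbb W$ and every $i$,

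$$\mathrm{CVaR}_i(\mathbb Q)\le\eta_i\big(\mathcal D[\mathcal S(b,m),\mathbb Q]\big)\le F^i_{\mathbb Q}(b_i)+Cm^{-2/\bar d}.\tag{6}$$

The construction and proof are in Appendix C.

### 3.3. Online constraint tightening

Let $\hat{\mathbb P}_N$ be the empirical distribution of the first $N$ disturbances, of which $N_0$ are historical. Fix $\alpha\in(0,1)$ and put

$$e_N=\sqrt{\frac{\ln(2pN(N+1)/\alpha)}{2N}}.$$

**Algorithm.**

1. *Offline:* let $b_i$ be the $(1-\varepsilon_i)$-quantile of $a_i^Tw$ under $\hat{\mathbb P}_{N_0}$. Take $\mathcal S=\mathcal S(b,m)$ if $b\in U$, and any partition with at most $m$ cells otherwise. For each cell, store the number of samples, their sum and the sum of their outer products.
2. *Online:* add each new disturbance to the statistics of its cell. With $N=N_0+k$, propose the back-offs

$$\eta_i^{(k)}=\min\Big\{\eta_i\big(\mathcal D[\mathcal S,\hat{\mathbb P}_N]\big)+\frac{De_N}{\varepsilon_i},\ \max_{w\in\mathbb W}a_i^Tw\Big\}.\tag{7}$$

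3. Accept or reject the proposal by the safe update scheme of Ning and You (2020).

The stored statistics consist of $O(mn^2)$ numbers at all times. The tubes and $U$ are design data, so the scheme presupposes a coarse localization of $\beta$. Its required accuracy is independent of $m$ and $N$.

## 4. The theoretical properties of mixture ambiguity sets

In this section, we show that the construction has the optimal order. We then quantify the loss from ignoring the support or the constraints, and analyze the online scheme.

**Theorem 2** (*Optimal conservatism*). Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)^p$ and $m\ge1$,

$$c\,m^{-2/d}\le\Delta_m\le C\,m^{-2/\bar d}.\tag{8}$$

In particular, $\Delta_m\asymp m^{-2/d}$ outside a relatively closed null set of risk levels.

The proof is in Appendix D. At these risk levels, $\Theta(\delta^{-d/2})$ components are necessary and sufficient for accuracy $\delta$. By Proposition 1(iii), if the constraints expose distinct vertices and the risk levels are small, then $\Delta_m\asymp m^{-2}$ for any number of states and constraints.

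**Proposition 2** (*No support information*). If the distributions in $\mathcal D(\mu,\Sigma)$ may be supported anywhere in $\mathbb R^n$, then $\Delta_m\asymp m^{-2/\operatorname{rank}H}$ for every $\varepsilon$.

This is also proved in Appendix D. Ning and You (2020) emphasize the role of the support in recursive feasibility. Theorem 2 and Proposition 2 show that it can also change the exponent of the conservatism.

A DPMM is fitted without using $H$. To study such procedures, fix a scalar risk level $\varepsilon$. Let $\Gamma(\mathcal D,a)$ be the worst-case CVaR of $a^Tw$ over $\mathcal D$ minus its CVaR under $\mathbb P$. Let $\sigma$ be the uniform probability measure on the unit sphere.

**Theorem 3** (*Ambiguity sets chosen without the constraints*). Let $n\ge2$, $0<\varepsilon<1/2$ and $m\ge2$. Every valid $\mathcal D$ with at most $m$ components satisfies

$$\int\Gamma(\mathcal D,a)\,\sigma(da)\ge c\,m^{-2/n}\ln m.\tag{9}$$

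Conversely, a cubic grid gives a valid $\mathcal D$ with at most $m$ components and $\max_{|a|=1}\Gamma(\mathcal D,a)\le Cm^{-2/n}\ln m$.

The proof is in Appendix E.

**Remark 2.** For a single constraint, $d=\bar d=1$. Knowing its direction therefore improves the order from $m^{-2/n}\ln m$ to $m^{-2}$. The bound (9) applies to the output of any learning method, including a DPMM, whenever that output is valid.

**Theorem 4** (*Online guarantee*). There are constants $e_*>0$ and $C$ such that the following holds if $e_{N_0}\le e_*$. With probability at least $1-\alpha$, for all $k\ge0$ and all $i$,

$$0\le\eta_i^{(k)}-\eta_i^*\le Cm^{-2/\bar d}+Ce_{N_0}^2+\frac{2De_{N_0+k}}{\varepsilon_i}.\tag{10}$$

The left inequality holds with this probability for any partition and any $N_0$.

The proof is in Appendix F.

**Remark 3.** Under the safe update scheme, the back-off in force is always one of the proposals made so far. On the event in Theorem 4, the true one-step CVaR constraints therefore hold at every feasible step, whichever proposals are rejected.

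## 5. Examples

### 5.1. Example with a transition in the risk level

Let $\mathbb P$ be uniform on $[-1,1]^2$. Let $H$ have the unnormalized rows $(1,-1)$ and $(-1,-1)$, with a common risk level $\varepsilon<1/2$.

**Proposition 3.** In this example,

$$\Delta_m\asymp\begin{cases}m^{-2},&\varepsilon<1/8,\\ m^{-4/3},&\varepsilon=1/8,\\ m^{-1},&\varepsilon>1/8.\end{cases}\tag{11}$$

The proof is in Appendix G. The transition occurs when the intersection of the two VaR lines enters the square. At the transition, the exponent is not $2/d$ for any integer $d$. Hence the exceptional set in Theorem 2 cannot be removed.

### 5.2. Example with box constraints in high dimension

Let the rows of $H$ be the $2n$ signed coordinate vectors, with $n\ge2$. If $\mathbb W$ is a box, then $d=n$ by Proposition 1(ii). An $\ell_1$ ball, the type of support in the third example of Ning and You (2020), behaves very differently.

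**Proposition 4.** Let $\mathbb W=\{w:\|w\|_1\le1\}$, and let all $\beta_i$ lie in $[b_0,b_1]\subset(0,1/2)$. Then

$$\frac{\ln n}{\ln\big(3/(1-2b_1)\big)}\le d\le\frac2{b_0}+\Big\lceil\frac{64\ln n}{b_0^2}\Big\rceil.\tag{12}$$

The proof, in Appendix H, adapts standard arguments for Gelfand widths (Foucart et al., 2010). For fixed $b_0,b_1$, the shadow dimension grows like $\ln n$. In comparison, $\operatorname{rank}H=n$, and at most $1/b_0$ of the hyperplanes meet at any point of $\mathbb W$. Thus neither bound in Proposition 1(ii) determines the exponent.

## 6. Conclusions

At almost all risk levels, the optimal conservatism of a mixture ambiguity set with shared support is determined by the flats that pass through the support without crossing a VaR hyperplane. Components elongated along these flats attain the optimal order. Ignoring either the support or the constraints can worsen the exponent. These results concern the dependence on $m$ for fixed problem data, and their constants may be large in high dimension. At exceptional risk levels, we have proved the bounds (8) in general and the exact order only in the example of Section 5.1.

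## Appendix A. Auxiliary lemmas

We fix one direction $a$ and one risk level $\varepsilon$, and drop the index $i$.

**Lemma A.1.** Suppose each cell $S\in\mathcal S$ has a convex polynomial $q_S$ of degree at most two such that $q_S\ge(a^Tw-t)^+$ on $\mathbb W$ and $q_S\le(a^Tw-t)^++e_S$ on $S$. Then

$$\eta(\mathcal D[\mathcal S,\mathbb Q])\le F_{\mathbb Q}(t)+\varepsilon^{-1}\sum_S\mathbb Q(S)e_S.$$

**Proof.** Under any member of the component associated with $S$, the expectation of $q_S$ is at most $\mathbb E_{\mathbb Q}[q_S\mid S]$. Sum over the cells and use (3). □

We call $e_S$ the *error* of the majorant $q_S$. We will use the majorant that underlies the bound of Scarf (1958):

$$\frac{(z+u)^2}{4u}-z^+=\frac{(|z|-u)^2}{4u}\ge0\qquad(z\in\mathbb R,\ u>0).\tag{A.1}$$

For $G>0$, the graded levels $t_l=Gl^2/M^2$, $0\le l\le M$, satisfy

$$\frac{(t_{l+1}-t_l)^2}{4t_{l+1}}\le\frac G{M^2}.\tag{A.2}$$

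**Lemma A.2.** There are $c,C,\delta_0>0$, independent of the unit vector $a$, such that $F_{\mathbb P}(t)-\eta^*\le C(t-\beta)^2$ for all $t$. Moreover, $F_{\mathbb P}(t)-\eta^*\ge c\delta^{n+1}$ whenever $0<\delta\le\delta_0$ and $|t-\beta|\ge\delta$.

**Proof.** We have $F'_{\mathbb P}(t)=1-\mathbb P(a^Tw>t)/\varepsilon$, and the density of $a^Tw$ is at most $\varphi_1D^{n-1}$. This gives the upper bound. It also shows that $\beta$ is at distance at least $\delta_0=\min(\varepsilon,1-\varepsilon)/(\varphi_1D^{n-1})$ from both ends of $a^T\mathbb W$.

Choose $y\in\mathbb W$ with $a^Ty=\beta\pm\delta/4$. The set $y+\frac{\delta}{4D}(\mathbb W-y)$ lies in $\mathbb W$, between the levels $\beta$ and $\beta\pm\delta/2$. It has probability at least $c\delta^n$. Thus $|F'_{\mathbb P}|\ge c\delta^n$ beyond $\beta\pm\delta/2$, and integration gives the lower bound. □

For the lower bounds, let $\mathcal D$ be valid, and write $\mathbb P=\sum_j\gamma_j\mathbb P_j$ with $\mathbb P_j\in\mathcal D(\mu_j,\Sigma_j)$. Take $\mathbb B=\mathbb B(y,\rho)$ with $\mathbb B(y,2\rho)\subset\mathbb W$. Define the *local pieces*

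$$\theta_j=\gamma_j\mathbb P_j(\mathbb B),\qquad\nu_j=\mathbb P_j(\,\cdot\mid\mathbb B),$$

omitting indices with $\theta_j=0$. Then $\sum_j\theta_j=\mathbb P(\mathbb B)$, and each $\theta_j\nu_j$ has density at most $\varphi_1$. Let $\bar\mu_j\in\mathbb B$ and $\bar\Sigma_j\succ0$ be the mean and covariance of $\nu_j$, and put $\|v\|_j^2=v^T\bar\Sigma_j^{-1}v$.

Suppose each $\nu_j$ is replaced by a member of $\mathcal D(\bar\mu_j,\bar\Sigma_j)$. This preserves the mean of $\mathbb P_j$ and does not increase its second moment matrix, so the modified mixture remains in $\mathcal D$. We call this a *local replacement*.

**Lemma A.3.** Suppose $a^Tw-t$ does not change sign on $\mathbb B(y,2\rho)$. For each $j$ in a set $J$, let $\xi_j\in\mathbb W$ be a point where it has the opposite sign and absolute value at least $b_j$. Then

$$\sup_{\mathbb Q\in\mathcal D}F_{\mathbb Q}(t)\ge\eta^*+\frac1{2\varepsilon}\sum_{j\in J}\theta_jb_js_j,\qquad s_j=\min\Big\{\frac\rho D,\ \|\xi_j-\bar\mu_j\|_j^{-2}\Big\}.$$

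**Proof.** Replace $\nu_j$ by the distribution with mass $s_j/(1+s_j)$ at $\xi_j$ and the remaining mass at $\bar\mu_j-s_j(\xi_j-\bar\mu_j)\in\mathbb B(y,2\rho)$. Its mean is $\bar\mu_j$. Its covariance is $s_j(\xi_j-\bar\mu_j)(\xi_j-\bar\mu_j)^T\preceq\bar\Sigma_j$.

The function $(a^Tw-t)^+$ agrees with an affine function on $\mathbb B(y,2\rho)$ and exceeds that function by at least $b_j$ at $\xi_j$. Its expectation under the $j$-th piece therefore increases by at least $b_js_j/2$. Finally, $F_{\mathbb P}(t)\ge\eta^*$. □

## Appendix B. Proof of Proposition 1

**Proof.** (i) Since $\mathbb W$ is a polytope, each condition $d(\beta)\le l$ is a first-order formula over the reals. By the Tarski–Seidenberg theorem, it defines a semialgebraic set, and the boundary of such a set has dimension less than $p$ (Bochnak et al., 1998). Outside these finitely many boundaries, $d$ is locally constant. The map $\beta\mapsto\varepsilon$ is a Lipschitz homeomorphism from $\prod_i\operatorname{int}(a_i^T\mathbb W)$ onto $(0,1)^p$. It therefore maps relatively closed null sets to relatively closed null sets.

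(ii) The flat $\mathbb R^n$ is not clear, whereas $y+\ker H$ is clear for every $y$ and every threshold vector. If $y$ is interior and $g_i(y)=0$, a clear flat $y+V$ must satisfy $V\subset a_i^\perp$.

(iii) Let $\Phi_i$ be the $i$-th face, $\bar\beta_i=\max_{\mathbb W}a_i^Tw$, and $K_i(s)=\{w\in\mathbb W:a_i^Tw\ge\bar\beta_i-s\}$. These compact caps decrease to $\Phi_i$ as $s\downarrow0$. Fix $s_0>0$ such that the $K_i(s_0)$ are pairwise disjoint. If $\beta_j>\bar\beta_j-s_0$ for all $j$ and $y\in K_i(s_0)$, then the hyperplane $a_i^Tw=a_i^Ty$ is clear.

The remaining points lie in the compact set $Z=\{y\in\mathbb W:a_i^Ty\le\bar\beta_i-s_0\ \forall i\}$. For $y\in Z$, each $\operatorname{span}(\Phi_i-y)$ has dimension at most $q+1$. A generic linear map $L:\mathbb R^n\to\mathbb R^{q+1}$ is injective on all these subspaces, so $L(w-y)\ne0$ on $\bigcup_i\Phi_i$. Hence, for some $s>0$ and all $y'$ near $y$, the flat $y'+\ker L$ misses $\bigcup_iK_i(s)$.

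A finite cover of $Z$ gives one $s\in(0,s_0]$ that works everywhere. Thus $d\le q+1$ on the open set of thresholds with $\beta_i>\bar\beta_i-s$ for all $i$. Sufficiently small risk levels give thresholds in this set. □

## Appendix C. Proof of Theorem 1

**Proof.** *Step 1: flats with a margin.* Fix $y\in\mathbb W$, possibly on the boundary. Let $I=\{i:g_i(y)=0\}$, and put $\chi_i=\operatorname{sign}g_i(y)$ for $i\notin I$. Choose $\tau\in(0,1]$ so that $|g_i(y)|>2\tau$ for $i\notin I$, and so that $d(\beta')\le\bar d$ whenever $\|\beta'-\beta\|_\infty\le\tau$.

Take $y_0\in\operatorname{int}\mathbb W$ and $\lambda\in(0,1)$ with $\lambda D\le\tau/2$. Set $y'=(1-\lambda)y+\lambda y_0$ and

$$\beta_i'=a_i^Ty'\quad(i\in I),\qquad\beta_i'=\beta_i+\chi_i\tau\quad(i\notin I).$$

There is a flat $y'+V$ of codimension at most $\bar d$ that is clear for $\beta'$. By shrinking $V$, we may assume its codimension is exactly $\bar d$. Since $y'$ is interior, $V\subset a_i^\perp$ for $i\in I$.

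For $i\notin I$, we have $\chi_ig_i(y')>\tau$, so $\chi_ig_i\ge\tau$ on $(y'+V)\cap\mathbb W$. If $w\in(y+V)\cap\mathbb W$, then $(1-\lambda)w+\lambda y_0$ lies in $(y'+V)\cap\mathbb W$ and is within $\tau/2$ of $w$. Hence $\chi_ig_i(w)\ge\tau/2$.

Let $L\in\mathbb R^{\bar d\times n}$ have kernel $V$. By compactness, there is $r>0$ such that

$$\chi_ig_i(w)\ge\tau/4\quad\text{for all }i\notin I\text{ and }w\in\mathbb W\text{ with }|L(w-y)|\le3r.\tag{C.1}$$

The tubes $\{w\in\mathbb W:|L(w-y)|<r\}$ form a relatively open cover of $\mathbb W$. Select a finite subcover, and assign each point to the first tube containing it. Let $U$ consist of the vectors $b$ with $\|b-\beta\|_\infty\le\tau/4$ for every selected tube.

*Step 2: cells.* Fix $b\in U$ and an integer $M\ge1$. Write $g_i^b(w)=a_i^Tw-b_i$, so that $|g_i^b|\le G:=D+1$ on $\mathbb W$. In one tube, use the coordinates $L(w-y)\in(-r,r)^{\bar d}$. For $i\in I$, the function $g_i^b$ is affine in these coordinates.

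Cut the tube by a coordinate grid of mesh $r/M$ and by the hyperplanes $g_i^b=\pm t_l$, for $i\in I$ and $0\le l\le M$. An arrangement of $O(M)$ hyperplanes in $\mathbb R^{\bar d}$ has $O(M^{\bar d})$ faces, counting all dimensions. Over all tubes, we obtain a partition into at most $C_0M^{\bar d}$ cells, with $C_0$ independent of $b$.

*Step 3: majorants.* Let $S$ be a cell. If $i\in I$, then $|g_i^b|\in[t_l,t_{l+1}]$ on $S$ for some $l$. By (A.1) and (A.2), the polynomial $(g_i^b+t_{l+1})^2/(4t_{l+1})$ majorizes $(g_i^b)^+$ with error at most $G/M^2$.

If $i\notin I$, choose $w_S\in S$. Let $\ell=g_i^b$ if $\chi_i=1$, and $\ell=0$ otherwise. Put

$$q_S(w)=\ell(w)+\frac{G}{4r^2}|L(w-w_S)|^2.$$

For $w\in\mathbb W$ with $|L(w-w_S)|\le2r$, (C.1) gives $\ell(w)=g_i^b(w)^+$. For all other $w\in\mathbb W$, we have $q_S(w)\ge\ell(w)+G\ge g_i^b(w)^+$. Thus $q_S$ is a majorant on $\mathbb W$, and its error on $S$ is at most $G\bar d/(4M^2)$.

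Lemma A.1 with $M=\lfloor(m/C_0)^{1/\bar d}\rfloor$ gives the right inequality in (6). For $m<C_0$, use one cell with the constant majorant $G$, and enlarge $C$. The left inequality holds because $\mathbb Q\in\mathcal D[\mathcal S,\mathbb Q]$. □

## Appendix D. Proofs of Theorem 2 and Proposition 2

**Proof of Theorem 2.** The upper bound is Theorem 1 with $b=\beta$ and $\mathbb Q=\mathbb P$. We prove the lower bound.

*Step 1: a ball from which all large flats cross.* If a flat through an interior point $y$ crosses a hyperplane, its two witnessing points can be moved slightly toward $y$ so that they become interior. Crossing is therefore stable under small changes of $y$ and of the direction space. By compactness of the Grassmannian, the nonempty set $\{y:d(y,\beta)=d\}$ is open. Choose $y$ in this set and on none of the hyperplanes, and put $\chi_i=\operatorname{sign}g_i(y)$.

For every subspace $V$ of dimension $n-d+1$, there are $i$ and $v\in V$ with $y+v\in\operatorname{int}\mathbb W$ and $\chi_ig_i(y+v)<0$. Using compactness again, we find $\rho>0$ such that:

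- $\mathbb B(y,2\rho)\subset\mathbb W$, and $|g_i(y)|\ge3\rho$ for all $i$;
- for every $\mu\in\mathbb B(y,\rho)$ and every such $V$, there are $i$ and $\xi\in(\mu+V)\cap\mathbb W$ with $\chi_ig_i(\xi)\le-2\rho$.

*Step 2: a piece cannot be too thin in $d$ directions.* Take a valid $\mathcal D$ with at most $m$ components, and form its local pieces in $\mathbb B=\mathbb B(y,\rho)$. Let $\lambda_j$ be the $d$-th smallest eigenvalue of $\bar\Sigma_j$. Project $w-\bar\mu_j$ onto the eigenvectors of the $d$ smallest eigenvalues. By Markov's inequality, this projection has length at most $\sqrt{2d\lambda_j}$ with $\nu_j$-probability at least $1/2$. The density bound gives

$$\theta_j/2\le\varphi_1\big(2\sqrt{2d\lambda_j}\big)^dD^{n-d},\qquad\text{so}\qquad\lambda_j\ge c\,\theta_j^{2/d}.\tag{D.1}$$

*Step 3: moving mass across a hyperplane.* Let $V_j$ be spanned by the eigenvectors of the $n-d+1$ largest eigenvalues, all of which are at least $\lambda_j$. Step 1 gives an index $i(j)$ and a point $\xi_j\in(\bar\mu_j+V_j)\cap\mathbb W$. We have $\|\xi_j-\bar\mu_j\|_j^2\le D^2/\lambda_j$. Since $\lambda_j\le D^2$, the number $s_j$ in Lemma A.3 is at least $\rho\lambda_j/D^3$. By (D.1) and Jensen's inequality,

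$$\sum_j\theta_js_j\ge c\sum_j\theta_j^{1+2/d}\ge c\,\mathbb P(\mathbb B)^{1+2/d}m^{-2/d}.$$

For some $i$, the indices with $i(j)=i$ contribute at least a fraction $1/p$ of the left side. If $|t-\beta_i|\le\rho$, Lemma A.3 with $b_j=\rho$ gives

$$\sup_{\mathbb Q\in\mathcal D}F^i_{\mathbb Q}(t)\ge\eta_i^*+cm^{-2/d}.$$

If $|t-\beta_i|>\rho$, the choice $\mathbb Q=\mathbb P$ gives at least $\eta_i^*+c$ by Lemma A.2. Equation (3) now proves (8). The last assertion follows from Proposition 1(i). □

**Proof of Proposition 2.** Let $r=\operatorname{rank}H$. Cut $\mathbb W$ by all hyperplanes $g_i=\pm t_l$, with $G=D$. This is an arrangement in the row space of $H$, so it has $O(M^r)$ cells. The majorants (A.1) hold on all of $\mathbb R^n$, and Lemma A.1 gives the upper bound.

For the lower bound, take an interior point $y$ on none of the hyperplanes, and choose $\rho$ satisfying the first condition of Step 1. Every subspace of dimension $n-r+1$ contains a unit vector $v$ in the row space of $H$. Such a vector satisfies $\max_i|a_i^Tv|\ge c$. The second condition of Step 1 therefore holds with $d$ replaced by $r$ and $\xi$ in a fixed large box $\mathbb W'\supset\mathbb W$.

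Restricting the components to $\mathbb W'$ preserves validity and cannot increase the back-offs. Steps 2 and 3 then apply with $D=\operatorname{diam}\mathbb W'$. □

## Appendix E. Proof of Theorem 3

**Proof.** Let $\beta(a)$ be the $(1-\varepsilon)$-quantile of $a^Tw$. Both $\beta$ and $\Gamma(\mathcal D,\cdot)$ are continuous and positively homogeneous on $\mathbb R^n$. It suffices to treat large $m$.

*Upper bound.* A cubic grid has at most $m$ cells, each of diameter at most $\zeta=Cm^{-1/n}$. Fix a unit vector $a$ and put $g=a^Tw-\beta(a)$. On a cell $S$, use (A.1) with $u=\inf_S|g|+\zeta$. The error is at most $\zeta^2/(4u)$, and $u\ge\max(\zeta,|g|)$ on $S$. The density of $g$ is bounded uniformly in $a$, so Lemma A.1 gives

$$\Gamma(\mathcal D,a)\le\frac{\zeta^2}{4\varepsilon}\,\mathbb E_{\mathbb P}\frac1{\max(\zeta,|g|)}\le Cm^{-2/n}\ln m.$$

*Lower bound, Step 1: many hyperplanes pass at each distance.* For $\mu\in\mathbb W$, put $f_\mu(a)=a^T\mu-\beta(a)$. This is minus a quantile of $a^T(w-\mu)$, so it is $D$-Lipschitz in $a$. For a unit vector $b$, the interval $[-\beta(-b),\beta(b)]$ contains $b^Tw$ with probability $1-2\varepsilon$. Hence

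$$f_\mu(b)+f_\mu(-b)\le-\kappa_0,\qquad\kappa_0=\frac{1-2\varepsilon}{\varphi_1D^{n-1}}.\tag{E.1}$$

Fix a unit vector $a_0$ and $y\in\operatorname{int}\mathbb W$ with $f_y(a_0)>0$. Choose $R>0$ with $\mathbb B(y,2R)\subset\mathbb W$, and set

$$\kappa=\tfrac12\min\{\kappa_0,f_y(a_0),D\},\quad\tau=\frac\kappa{3D},\quad s_0=\min\Big\{\frac\kappa4,\frac{\tau R}8\Big\},\quad\mathbb B=\mathbb B(y,s_0/8).$$

For $\mu\in\mathbb B$, a unit vector $v$ and $0<s\le s_0$, define

$$A(\mu,v,s)=\{a:\ |a|\le2,\ |a^Tv|\ge\tau/2,\ -2s<f_\mu(a)\le-s\}.$$

We claim that, uniformly in $\mu$ and $v$,

$$\operatorname{vol}A(\mu,v,s)\ge cs.\tag{E.2}$$

Orient $v$ so that $a_0^Tv\ge0$. We have $f_\mu(a_0)\ge\kappa$, and (E.1) provides a unit vector $b\perp v$ with $f_\mu(b)\le-\kappa$. For each $z\perp(a_0-b)$ with $|z|\le\tau/2$, consider the segment from $a_0+\tau v+z$ to $b+\tau v+z$. On it, $|a|\le2$ and $a^Tv\ge\tau/2$. The function $f_\mu$ is at least $\kappa/2$ at one end and at most $-\kappa/2$ at the other. By the Lipschitz bound, the segment meets $A(\mu,v,s)$ in length at least $s/D$. Integration over $z$ proves (E.2).

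*Step 2: replacement of pairs.* Form the local pieces of $\mathcal D$ in $\mathbb B$, and let $\Pi=\sum_j\theta_j\,\nu_j\otimes\nu_j$. Write a pair $(X,Y)$ as $\mu\pm rv$, with $|v|=1$ and $r\ge0$. Then $\mu\in\mathbb B$ and $2r\le s_0/4$. Set

$$\zeta=\frac14\Big(\frac{\mathbb P(\mathbb B)}{2m\varphi_1}\Big)^{1/n},\qquad\bar\zeta=\zeta\sqrt{\ln m},\qquad\delta=m^{-1/(n(n+2))}.$$

For large $m$, we have $\zeta\le\bar\zeta\le\delta\le s_0/4$ and $\bar\zeta^2\le\delta^{n+2}$. The density bound gives

$$\Pi(r<\zeta)\le m\varphi_1(4\zeta)^n=\mathbb P(\mathbb B)/2.\tag{E.3}$$

Call $s=2^{-l}s_0$, $l=0,1,\dots$, an *admissible scale* for the pair if $s\ge2r+\delta$. A given $a$ belongs to $A(\mu,v,s)$ for at most one admissible scale. If it does, orient $v$ so that $a^Tv>0$, and put $\lambda=8s/\tau\in[r,R]$.

In that case, replace the uniform distribution on $\{X,Y\}$ by the distribution with mass $r^2/(r^2+\lambda^2)$ at $\mu+\lambda v$ and the remaining mass at $\mu-(r^2/\lambda)v$. Both points lie in $\mathbb W$, and the mean and covariance are unchanged. Leave all other pairs unchanged. Averaging over $\nu_j\otimes\nu_j$ defines a local replacement for each fixed $a$.

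Let $|t-\beta(a)|\le\delta$. For a replaced pair,

$$\max(a^TX,a^TY)\le\beta(a)-s+2r\le t,\qquad a^T(\mu+\lambda v)-t\ge2s-\delta\ge s.$$

The expectation of $(a^Tw-t)^+$ for this pair therefore increases by at least $r^2s/(2\lambda^2)$. This is at least

$$J(X,Y,a)=\frac{\tau^2\min(r,\bar\zeta)^2}{128\,s}.$$

Put $J=0$ for unchanged pairs, and let $\bar J(a)=\int J\,d\Pi$.

For $\tau/2\le|a|\le2$, equation (3), Lemma A.2 and homogeneity give

$$\Gamma(\mathcal D,a)\ge\min\{\bar J(a)/\varepsilon,\ c\delta^{n+1}\}.$$

Now $\bar J\le\bar\zeta^2/\delta\le\delta^{n+1}$, and $\bar J(a)=0$ for $|a|<\tau/2$. It follows that

$$\Gamma(\mathcal D,a)\ge c\bar J(a)\qquad(|a|\le2).\tag{E.4}$$

*Step 3: summing over scales.* By (E.2), each admissible scale contributes at least $c\min(r,\bar\zeta)^2$ to $\int J\,da$. If $\zeta\le r\le\delta$, there are at least $\log_2(s_0/(3\delta))\ge c\ln m$ admissible scales. If $r>\delta$, the scale $s_0$ is admissible and $\min(r,\bar\zeta)=\bar\zeta$. In both cases,

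$$\int J\,da\ge c\zeta^2\ln m.$$

By (E.3), these pairs have $\Pi$-mass at least $\mathbb P(\mathbb B)/2$. Fubini's theorem and (E.4) give $\int_{|a|\le2}\Gamma(\mathcal D,a)\,da\ge cm^{-2/n}\ln m$. Homogeneity yields (9). □

## Appendix F. Proof of Theorem 4

**Proof.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $N$ independent samples has uniform error exceeding $e$ with probability at most $2\exp(-2Ne^2)$. By a union bound, with probability at least $1-\alpha$, the error for $a_i^Tw$ is at most $e_N$ for all $i$ and $N$. Integrating the tail probabilities on this event gives

$$\sup_t\big|F^i_{\hat{\mathbb P}_N}(t)-F^i_{\mathbb P}(t)\big|\le De_N/\varepsilon_i.\tag{F.1}$$

For any partition, $\hat{\mathbb P}_N\in\mathcal D[\mathcal S,\hat{\mathbb P}_N]$. Both terms in the minimum in (7) are therefore at least $\eta_i^*$.

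The density of $a_i^Tw$ is bounded below near $\beta_i$. For sufficiently small $e_*$, it follows that $|b_i-\beta_i|\le Ce_{N_0}$ and $b\in U$. Apply (6) with $\mathbb Q=\hat{\mathbb P}_N$, then (F.1), and then the upper bound in Lemma A.2. This gives the right inequality in (10). □

## Appendix G. Proof of Proposition 3

**Proof.** Both thresholds equal $2-\sqrt{8\varepsilon}$, so the VaR lines meet at $(0,\sqrt{8\varepsilon}-2)$. If $\varepsilon<1/8$, this point is outside the square, and every line through it is clear. If $\varepsilon>1/8$, it is interior. Both situations persist under small changes of the thresholds. Thus $d=\bar d=1$ and $d=\bar d=2$, respectively, and Theorem 2 applies.

Now let $\varepsilon=1/8$, so that both thresholds equal $1$. Take $m$ large and $\delta=m^{-2/3}\le1/8$. In this proof, $w_1,w_2$ denote the coordinates of $w$.

*Upper bound.* Use $t=1+\delta$ and $M=\lfloor m/4\rfloor$. Put $\omega=w_2+1+\delta\in[\delta,3]$ and $f_\pm=\pm w_1-\omega$. We must majorize $(f_\pm)^+$.

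Divide the cap $\{f_+>0\}$ into $M$ cells at graded levels of $f_+$, with $G=4$. On each cell, (A.1) gives a majorant $q$ of $(f_+)^+$ with error at most $4/M^2$. Since $f_-\le-f_+$ on the square, $q-f_+$ majorizes $(f_-)^+$ with the same error. Treat the other cap symmetrically.

On the remaining wedge, $z_\pm=1\mp w_1/\omega\in[0,2]$ and $f_\pm=-\omega z_\pm$. Cut at the levels $z_\pm=t_l$, with $G=2$. This gives at most $2M$ cells. If $z_\pm\in[t_l,t_{l+1}]$ on a cell, put $u=t_{l+1}$. Then

$$\frac{(f_\pm+u\omega)^2}{4u\delta}\ge(f_\pm+u\omega-u\delta)^+\ge(f_\pm)^+\quad\text{on }\mathbb W.$$

On the cell, the left side equals $\omega^2(u-z_\pm)^2/(4u\delta)$, which is at most $18/(M^2\delta)$ by (A.2). Lemmas A.1 and A.2 give

$$\Delta_m\le C\big(\delta^2+m^{-2}\delta^{-1}\big)\le Cm^{-4/3}.$$

*Lower bound.* Let $g_\pm=\pm w_1-w_2-1$, $y=(0,-1/2)$ and $\rho=1/20$. Then $g_\pm<-1/4$ on $\mathbb B(y,2\rho)$. Consider the local pieces with $\theta_j\ge\mathbb P(\mathbb B)/(2m)$. Their total mass is at least $\mathbb P(\mathbb B)/2$.

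Fix one such piece, with covariance eigenvalues $1\ge\lambda_1\ge\lambda_2$. At least half its mass lies in the ellipse $\|w-\bar\mu_j\|_j^2\le4$, whose area is $4\pi\sqrt{\lambda_1\lambda_2}$. Hence

$$\lambda_2\ge\lambda_1\lambda_2\ge cm^{-2}=c\delta^3.\tag{G.1}$$

Follow the principal axis from $\bar\mu_j$, in a direction in which $w_2$ does not increase, to a boundary point $\xi^0$. Either $\xi^0$ lies on a vertical side and $\max_\pm g_\pm(\xi^0)>1/4$, or it lies on the bottom side, where $\max_\pm g_\pm=|w_1|$. Put

$$u=\max\big\{2\delta,\ \tfrac14\sqrt{\lambda_2/\lambda_1}\big\}\le\tfrac14.$$

Moving along the bottom side if necessary, we find $\xi_j\in\mathbb W$ with $|\xi_j-\xi^0|\le u$ and $\max_\pm g_\pm(\xi_j)\ge u$. Moreover,

$$\|\xi_j-\bar\mu_j\|_j^2\le\frac{16}{\lambda_1}+\frac{2u^2}{\lambda_2}\le\frac{258u^2}{\lambda_2}.$$

Since $\lambda_2/u^2\le16$, we have $s_j\ge c\lambda_2/u^2$ in Lemma A.3. For $|t-1|\le\delta$, we may take $b_j=u/2$. By (G.1),

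$$b_js_j\ge c\min\big\{\lambda_2/\delta,\ \sqrt{\lambda_1\lambda_2}\big\}\ge c\delta^2.$$

Assign each piece to a constraint attaining $\max_\pm g_\pm(\xi_j)$. One constraint receives mass at least $\mathbb P(\mathbb B)/4$. For that constraint, Lemma A.3 gives an excess of at least $c\delta^2$ when $|t-1|\le\delta$.

The density of $\pm w_1-w_2$ is bounded below near $1$, so $F_{\mathbb P}(t)-\eta^*\ge c\delta^2$ when $|t-1|>\delta$. By (3), $\Delta_m\ge c\delta^2=cm^{-4/3}$. □

## Appendix H. Proof of Proposition 4

**Proof.** *Lower bound.* Let $V$ be a clear subspace of codimension at most $d$. Clearness implies $\|v\|_\infty\le b_1\|v\|_1$ on $V$. Let $\mathbf e_i\ne\mathbf e_j$ be coordinate vectors, let $v\in V$, and put $s=\|\mathbf e_i-\mathbf e_j-v\|_1$. Then

$$1-s\le|v_i|\le b_1(2+s),\qquad\text{so}\qquad s\ge s_0:=\frac{1-2b_1}{1+b_1}.$$

The images of the $n$ coordinate vectors in the quotient space $\ell_1^n/V$ lie in its unit ball and are $s_0$-separated. Comparing volumes gives $n\le(1+2/s_0)^d=(3/(1-2b_1))^d$.

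*Upper bound.* Let $q=\lceil64\ln n/b_0^2\rceil$, and draw $z_1,\dots,z_n$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. By Hoeffding's inequality, each pair satisfies $|z_i^Tz_j|>b_0/4$ with probability at most $2e^{-qb_0^2/32}\le2n^{-2}$. We can therefore fix unit vectors for which no pair does so. If $\sum_jv_jz_j=0$, taking the inner product with $z_i$ gives $|v_i|\le(b_0/4)\|v\|_1$.

Given $y\in\operatorname{int}\mathbb W$, let $I=\{j:|y_j|>b_0/2\}$. This set has at most $2/b_0$ elements. Define

$$V=\Big\{v:\ \sum_jv_jz_j=0,\ \ v_j=0\text{ for }j\in I\Big\}.$$

If $v\in V$ and $y+v\in\mathbb W$, then $\|v\|_1\le2$, so $|y_j+v_j|\le b_0$ for $j\notin I$. The coordinates in $I$ are constant on $y+V$. Hence $y+V$ is clear and has codimension at most $q+2/b_0$. □
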